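\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\hd}{\mathrm{hd}}
\newcommand{\IT}{\mathit{IT}}
\newcommand{\RCN}{\mathit{RCN}}
\newcommand{\UCL}{\mathit{UCL}}
\newcommand{\HCLOSE}{\mathit{HCLOSE}}
\newcommand{\MINBODIES}{\mathit{MINBODIES}}

\title{A short proof that single-head formulae can be reconstructed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A propositional definite Horn formula is single-head if its clauses have
distinct heads. Liberatore's reconstruction algorithm, which may take
exponential time, turns a definite Horn formula into an equivalent single-head
one whenever one exists. A short, self-contained proof of this theorem is
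given. It rests on one property of forward chaining, which allows reading the
heads and the test of each iteration off any tautology-free formula equivalent
to the input. The proof also shows that the iterations may run in any order.
\end{abstract}

\section{Introduction}

To forget variables from a formula is to keep only what it says about the other
variables~\cite{LLM03}. This can be expensive even on propositional Horn
formulae. It takes polynomial time on definite Horn formulae that are
single-head, that is, whose clauses have distinct heads~\cite{Lib20a}.

The meaning of the result depends only on the meaning of the formula. A formula
with repeated heads can therefore be traded for an equivalent single-head one,
provided that one exists and can be found. Liberatore first gave a polynomial
algorithm that sometimes misses it~\cite{Lib20b}, and then an algorithm that may
take exponential time but never misses it~\cite[Algorithm~4 and
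Theorem~1]{Lib20c}. The second theorem is the subject of this article.

Its original proof depends on about thirty lemmas. It introduces valid iteration
functions and an abstract algorithm that runs such a function on all sets of
variables. It then restricts that algorithm to the bodies of the input, narrows
the search for the function in several stages, and shows that the actual
algorithm simulates the abstract one.\footnote{Numbering and comparisons refer
to the arXiv version of~\cite{Lib20c}. The proofs of the 2023 journal version
have not been compared.}

The proof given here works on the actual algorithm, and takes three lemmas of a
few lines each. Its point is that the heads and the test of an iteration can be
read off any tautology-free formula equivalent to the input. Reading them off
the partly rewritten input shows that equivalence is never lost. Reading them
off a shortest single-head formula shows that no iteration fails and that no
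head is repeated. Iteration functions, the auxiliary algorithms and the
simulation are not needed, and neither are the inductions on the size of
formulae and on resolution derivations.

The ingredients have a history. Grouping clauses by equivalent bodies goes back
at least to Maier~\cite{Mai80}. That certain parts of equivalent formulae are
themselves equivalent is the theme of the exclusive sets of Boros, \v{C}epek,
Kogan and Ku\v{c}era~\cite{BCKK10}. The half of Lemma~\ref{layers} below that
concerns equivalence is known: Boros, \v{C}epek and Makino prove it by the same
forward chaining argument~\cite[Lemmas~3.1 and~3.2]{BCM26}. They and Bichoupan
also show that groups of clauses with equivalent bodies can be exchanged between
equivalent formulae~\cite[Lemma~4.3]{BCM26}, \cite[Theorem~3]{Bic23}. The
original proof contains relatives of both halves of Lemma~\ref{layers}, and
already takes its witnesses from a single-head formula~\cite[Lemmas~1, 6
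and~36]{Lib20c}. The contribution here is the direct route from that lemma to
the theorem. None of these results is assumed.

Section~\ref{previously} recalls the definitions. Section~\ref{reconstruction}
states the algorithm and the central lemma, and Section~\ref{iterations}
completes the proof. Section~\ref{implementation}, on which the theorem does not
depend, gives short proofs for the resolution procedure and for three shortcuts
of Liberatore's implementation.

\section{Previously}
\label{previously}

The notions in this section are those of~\cite{Lib20c}, in a more compact
notation.

Variables come from a finite set. A clause $A \to x$ has a possibly empty set of
variables $A$ as its body and a variable $x$ as its head. It is a tautology if
$x \in A$. A formula is a set of clauses, and $\hd(E)$ is the set of the heads
of the formula $E$. If $C$ is a set, $A \to C$ stands for all clauses $A \to x$
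with $x \in C$.

Forward chaining in $E$ starts from a set $A$, and keeps adding the head of any
clause of $E$ whose body has been reached. It ends at the least model of $E$
that contains $A$. It therefore reaches $x$ exactly when $E \models A \to x$.

The input formula $F$ is fixed throughout. It is assumed to contain no
tautology, since the algorithm of~\cite{Lib20c} begins by deleting them. The set
of all non-tautological clauses entailed by $F$ is denoted $\Pi$.

\begin{definition}
The consequences of a set $B$ are $B^* = \{x \mid F \models B \to x\}$. The
preorder $A \leq B$ holds if $A \subseteq B^*$. The sets are equivalent,
$A \sim B$, if also $B \leq A$; otherwise $A < B$. For every formula $E$,
\[
E_{\leq B} = \{A \to x \in E \mid A \leq B\},
\]
and $E_{<B}$ and $E_{\sim B}$ are defined likewise. The set $E_{\sim B}$ is the
\emph{layer} of $B$ in $E$.
\end{definition}

Bodies are always compared according to $F$, whichever formula they come from.
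Every variable occurring in $\Pi_{\leq B}$ is in $B^*$.

The real consequences of $B$ are
$\RCN(B,F) = \{x \mid F \models (B^* \setminus \{x\}) \to x\}$. These are
exactly the heads of $\Pi_{\leq B}$, because $B^* \setminus \{x\}$ is the
largest set $A$ with $A \leq B$ and $x \notin A$. The other sets
of~\cite{Lib20c} translate as follows.
\[
\begin{array}{ll}
\mathit{SCL}(B,F) = \Pi_{<B} & \UCL(B,F) = F_{\leq B} \\[2pt]
\mathit{BCL}(B,F) = \Pi_{\sim B} \qquad &
\UCL(B,F) \cap \mathit{SCL}(B,F) = F_{<B} \\[2pt]
\multicolumn{2}{l}{
\mathit{HEADS}(B,F) = \hd(\Pi_{\leq B}) \setminus \hd(\Pi_{<B})}
\end{array}
\]

Two functions supply the bodies that the algorithm tries.

\begin{definition}
$\HCLOSE(H,U)$ is the set of the clauses $A \to x$ such that
$x \in H \setminus A$ and $A$ is minimal by inclusion among the sets with
$U \models A \to x$.
\end{definition}

\begin{definition}
$\MINBODIES(M,U)$ is an arbitrary subset $T$ of $M$ such that for every
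$A \to x \in M$ some $A' \to x \in T$ satisfies $U \models A \to A'$.
\end{definition}

\section{The reconstruction algorithm}
\label{reconstruction}

\subsection{One layer at a time}

The algorithm visits the layers of $F$. For each, it looks for a substitute
whose heads are distinct. This is Algorithm~4 of~\cite{Lib20c} in the present
notation.

\begin{algorithm}
\label{algo}
\leavevmode
\begin{enumerate}
\item Set $G = \emptyset$, and let $P$ be the set of the bodies of $F$.
\item While $P \neq \emptyset$:
\begin{enumerate}
\item choose $B \in P$ such that no $A \in P$ has $A < B$;
\label{choice}
\item $H = \hd(\Pi_{\leq B}) \setminus \hd(\Pi_{<B})$;
\item $M = \HCLOSE(H, F_{\leq B})$;
\item $T = \MINBODIES(M, F_{<B})$;
\item a \emph{candidate} is a set $\IT$ made of one clause $C \to h$ for each
$h \in H$, where $h \notin C$ and $C$ is the body of some clause of $T$; choose
a candidate that passes the \emph{test}
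\[
\Pi_{<B} \cup \IT \models \Pi_{\sim B},
\]
and fail if none does;
\item add $\IT$ to $G$, and remove from $P$ every $A$ with $A \sim B$.
\end{enumerate}
\item Return $G$.
\end{enumerate}
\end{algorithm}

If $H$ is empty, the only candidate is the empty set. The algorithm terminates,
since the candidates are finitely many and $P$ shrinks at each completed
iteration.

For example, $F = \{a \to b,\ b \to a,\ ac \to d,\ bc \to d\}$ has two layers.
The first two clauses form one, which is reproduced unchanged. The other is the
layer of $B = \{a,c\}$, where $H = \{a,b,d\} \setminus \{a,b\} = \{d\}$ and
$M = \{ac \to d,\ bc \to d\}$. Either clause of $M$ passes the test on its own,
and the output is single-head.

\subsection{The layer lemma}

The two possible outputs in the example are equivalent, while their layers
$\{ac \to d\}$ and $\{bc \to d\}$ are not. They become so when the layer below
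is included. This holds in general, and it holds for the heads too.

\begin{lemma}
\label{layers}
Let $E$ be a tautology-free formula equivalent to $F$. For every set $B$, the
formulae $E_{<B}$ and $\Pi_{<B}$ are equivalent and have the same heads. So do
$E_{\leq B}$ and $\Pi_{\leq B}$.
\end{lemma}

\begin{proof}
One direction follows from $E \subseteq \Pi$. For the other, let
$A \to x \in \Pi_{<B}$. Forward chaining in $E$ reaches $x$ from $A$. It never
leaves $A^*$, so the body $C$ of every clause it uses satisfies $C \leq A < B$.
All these clauses are thus in $E_{<B}$, which therefore entails $A \to x$. One
of them has head $x$, because $x \notin A$. The same argument works with $\leq$
in place of $<$.
\end{proof}

The lemma removes $\Pi$ from both places where the algorithm mentions it.

\begin{corollary}
\label{any}
Let $E$ be a tautology-free formula equivalent to $F$. In the iteration for $B$,
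\[
H = \hd(E_{\leq B}) \setminus \hd(E_{<B}),
\]
and $\IT$ passes the test if and only if $E_{<B} \cup \IT \models E_{\sim B}$.
\end{corollary}

\begin{proof}
The first claim is the part of Lemma~\ref{layers} about heads. The test is the
same as $\Pi_{<B} \cup \IT \models \Pi_{\leq B}$, which the lemma turns into
$E_{<B} \cup \IT \models E_{\leq B}$. This is the second claim.
\end{proof}

\section{The iterations}
\label{iterations}

\subsection{No stray bodies}

A candidate may attach a body to a head other than the one it has in $T$. This
does no harm, because all bodies of $T$ are equivalent to $B$.

\begin{lemma}
\label{candidates}
Every candidate in the iteration for $B$ is a subset of $\Pi_{\sim B}$.
\end{lemma}

\begin{proof}
Let $C \to h$ belong to a candidate, so that $C \to y \in M$ for some $y \in H$.
Variables outside $B^*$ do not occur in $F_{\leq B}$, so the minimality of $C$
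gives $C \subseteq B^*$. Hence $C \to y \in \Pi_{\leq B}$. Since $y$ is not a
head of $\Pi_{<B}$, it follows that $C \sim B$. Finally,
$h \in H \subseteq B^* = C^*$ and $h \notin C$.
\end{proof}

\subsection{Rewriting in place}

The algorithm appears to build $G$ from nothing. When the unvisited layers of
$F$ are counted in, it merely replaces one layer of a formula by another.

\begin{lemma}
\label{invariant}
Initially and after every completed iteration, the formula
\[
E = G \cup \{A \to x \in F \mid A \in P\}
\]
is tautology-free and equivalent to $F$.
\end{lemma}

\begin{proof}
Initially $E = F$. The iteration for $B$ adds $\IT$ to $E$ and removes only
clauses of $E_{\sim B}$. By Lemma~\ref{candidates}, the added clauses are
non-tautological consequences of $F$. By Corollary~\ref{any}, the removed
clauses follow from $E_{<B} \cup \IT$, which is part of the new formula.
\end{proof}

\subsection{Head count}

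What remains is to compare the iterations with the layers of a single-head
formula.

\begin{theorem}
\label{main}
Let $F$ be a definite Horn formula. Whatever choices Algorithm~\ref{algo} makes,
any formula it returns is equivalent to $F$, and it returns a single-head
formula if and only if $F$ is equivalent to one. This remains true if
Step~\ref{choice} may choose any element of $P$.
\end{theorem}

\begin{proof}
The algorithm returns $G$ when $P$ is empty, and then $G$ is equivalent to $F$
by Lemma~\ref{invariant}. This proves the first claim and the ``only if'' part
of the second.

Assume now that $F$ is equivalent to a single-head formula. Let $S$ be one with
the fewest occurrences of variables. It contains no tautology. If
$A \to x \in S$, then $F$ entails no clause $A' \to x$ with $A' \subsetneq A$,
since that clause could replace $A \to x$ in $S$.

Consider the iteration for a set $B$. By Corollary~\ref{any}, and because the
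heads of $S$ are distinct,
\begin{equation}
\label{heads}
H = \hd(S_{\leq B}) \setminus \hd(S_{<B}) = \hd(S_{\sim B}).
\end{equation}

\emph{The iteration does not fail.} Every clause $A \to x$ of $S_{\sim B}$ is in
$M$: its head is in $H \setminus A$ by~(\ref{heads}), it follows from
$F_{\leq B}$ by Lemma~\ref{layers}, and its body is minimal by the choice of
$S$. Replace each such clause by some $A' \to x \in T$ with
$F_{<B} \models A \to A'$. By~(\ref{heads}), the resulting set $\IT$ is a
candidate. Since $F_{<B}$ and $S_{<B}$ are equivalent by Lemma~\ref{layers}, the
formula $S_{<B} \cup \IT$ entails both $A \to A'$ and $A' \to x$, and therefore
$A \to x$. It thus entails $S_{\sim B}$, and $\IT$ passes the test by
Corollary~\ref{any}.

\emph{No head is repeated.} Whichever candidate is chosen, by~(\ref{heads}) it
has one clause for each head of $S_{\sim B}$ and no other clause. Different
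iterations choose inequivalent sets $B$, and different layers of $S$ share no
head. The returned formula is therefore single-head.

The minimality of $B$ in Step~\ref{choice} was used neither here nor in the
lemmas, which proves the last claim.
\end{proof}

\section{The implementation}
\label{implementation}

Corollary~\ref{any} with $E = F$ already computes $H$ and decides each test in
polynomial time, by forward chaining. The program of~\cite{Lib20c} instead
avoids $\Pi$ through three shortcuts, and it obtains $M$ by resolution. Both
have short justifications. Its additional checks for discarding candidates early
are not discussed here.

\subsection{Resolving into the bodies}

Let $U$ be a tautology-free formula. Algorithm~3 of~\cite{Lib20c} computes
$\HCLOSE(H,U)$ from a set that initially holds the clauses of $U$ with head in
$H$. In each round it processes the clauses $A \to x$ of the set that were not
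processed before: for each $D \to y \in U$ with $y \in A$ and $x \notin D$, it
adds the resolvent $(A \setminus \{y\}) \cup D \to x$. At the start and after
each round, it drops the clauses that have a proper subclause in the set. It
stops when all clauses of the set have been processed.

The proof uses a maximal counterexample, in the manner of Lucchesi and Osborn's
argument for enumerating keys~\cite{LO78}.

\begin{lemma}
This procedure terminates with the set $\HCLOSE(H,U)$.
\end{lemma}

\begin{proof}
It terminates because no clause is processed twice. The final set $R$ consists
of non-tautological consequences of $U$ with head in $H$, none a proper
subclause of another. It is therefore enough to show that every such consequence
$A \to x$ has a subclause in $R$. This is true of the initial clauses and of the
resolvents, since a clause is only dropped in favor of a subclause.

Let $A \to x$ be a counterexample with $A$ maximal. Forward chaining from $A$
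reaches $x \notin A$, so $U$ contains a clause $D \to y$ with $D \subseteq A$
and $y \notin A$. If $y = x$, this is an initial clause and a subclause of
$A \to x$, a contradiction. Otherwise, by maximality $A \cup \{y\} \to x$ has a
subclause $A' \to x$ in $R$, and necessarily $y \in A'$. Processing $A' \to x$
produced $(A' \setminus \{y\}) \cup D \to x$. This is a subclause of $A \to x$,
again a contradiction.
\end{proof}

\subsection{Three shortcuts}

For a formula $N$, the sets $\RCN(B,N)$ and $\UCL(B,N)$ are defined as for $F$,
with entailment taken according to $N$. Let
\[
K(B,N) = \HCLOSE(\RCN(B,N), \UCL(B,N)).
\]
The program makes the following changes to
Algorithm~\ref{algo}~\cite[Section~4.8]{Lib20c}.
\begin{enumerate}
\item It replaces $H$ by $H' = \RCN(B,F) \setminus \hd(G)$.
\item It replaces $F_{<B}$ by $F_{\leq B} \cap W$, where $W$ is the union of the
sets $F_{\leq A}$ for the previously chosen sets $A$.
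\item It replaces the test by $K(B, G \cup \IT) = K(B,F)$.
\end{enumerate}
Here the order of the iterations does matter.

\begin{theorem}
With these three changes, and with $B$ minimal as in Step~\ref{choice}, the
algorithm returns a single-head formula equivalent to $F$ if one exists, and
fails otherwise.
\end{theorem}

\begin{proof}
Lemmas~\ref{candidates} and~\ref{invariant} are first extended to the modified
algorithm, by induction on the iterations. At the start of the iteration for
$B$, let $E$ be as in Lemma~\ref{invariant}. Minimality of $B$ gives
$E_{<B} = G_{<B}$. By Lemma~\ref{layers}, $G_{<B}$ is then equivalent to
$\Pi_{<B}$ and has the same heads. Also $G_{\sim B} = \emptyset$, since the
clauses of $G$ lie in other layers.

\emph{First change.} From $\hd(\Pi_{<B}) \subseteq \hd(G)$ follows
$H' = H \setminus \hd(G)$. The proof of Lemma~\ref{candidates} works for any
subset of $H$.

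\emph{Second change.} Every body $A < B$ of $F$ has left $P$, so it is
equivalent to an earlier choice. Hence $F_{<B} \subseteq W$. No earlier choice
$A$ has $B \leq A$, since $A$ was minimal and its iteration left $B$ in $P$.
Hence $W$ is disjoint from $F_{\sim B}$, and $F_{\leq B} \cap W = F_{<B}$.

\emph{Third change.} Let $N = G \cup \IT$, a subset of $\Pi$. Since
$N_{\leq B} = G_{<B} \cup \IT$, the old test says that $N_{\leq B}$ is
equivalent to $F_{\leq B}$. The heads of $\UCL(B,N)$ are in $\RCN(B,N)$, so
$K(B,N)$ contains all minimal non-tautological clauses entailed by $\UCL(B,N)$;
the same holds for $F$. The new test therefore says that $\UCL(B,N)$ is
equivalent to $F_{\leq B}$. Each test implies $N \models F_{\leq B}$, and hence
$N \models B \to B^*$ by Lemma~\ref{layers}. The consequences of $B$ are then
the same in $N$ and in $F$, so that $\UCL(B,N) = N_{\leq B}$. The two tests
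agree.

The proof of Lemma~\ref{invariant} now applies, which completes the induction.
Any output is thus equivalent to $F$. It is single-head because $H'$ avoids the
heads of $G$. If $F$ is equivalent to a single-head formula,
equation~(\ref{heads}) makes the sets $H$ of different iterations disjoint. Then
$H' = H$ at every iteration, and the run is a run of Algorithm~\ref{algo}. It
does not fail, by Theorem~\ref{main}.
\end{proof}

\section{Conclusions}

The reconstruction algorithm is correct because forward chaining from a set only
uses the layers at or below that set. All tautology-free formulae equivalent to
the input consequently agree on the heads an iteration has to use and on the
test it has to pass. One of them, the input being rewritten, gives soundness.
Another, a shortest single-head formula, gives completeness.

The same fact explains why no backtracking across iterations is needed: the
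candidates and the test of Algorithm~\ref{algo} never depend on what was chosen
for another layer. The search within a layer may still take exponential time.
Whether single-head equivalence can be decided in polynomial time, a question
raised in~\cite{Lib20c}, is not settled by this proof.

\begin{thebibliography}{B\v{C}KK10}

\bibitem[B\v{C}KK10]{BCKK10}
E.~Boros, O.~\v{C}epek, A.~Kogan, and P.~Ku\v{c}era.
Exclusive and essential sets of implicates of Boolean functions.
\emph{Discrete Applied Mathematics}, 158(2):81--96, 2010.

\bibitem[B\v{C}M26]{BCM26}
E.~Boros, O.~\v{C}epek, and K.~Makino.
A polynomial time approximation for the minimization of implication systems and
Horn CNFs.
arXiv:2611.20239, 2026.

\bibitem[Bic23]{Bic23}
T.~Bichoupan.
Independence of essential sets in finite implication bases.
arXiv:2304.06837, 2023.

\bibitem[Lib20a]{Lib20a}
P.~Liberatore.
Common equivalence and size after forgetting.
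arXiv:2006.11152, 2020.

\bibitem[Lib20b]{Lib20b}
P.~Liberatore.
One head is better than two: a polynomial restriction for propositional definite
Horn forgetting.
arXiv:2009.07497, 2020.

\bibitem[Lib20c]{Lib20c}
P.~Liberatore.
Reconstructing a single-head formula to facilitate logical forgetting.
arXiv:2012.10191, 2020. A journal version with the same title appeared in 2023.

\bibitem[LLM03]{LLM03}
J.~Lang, P.~Liberatore, and P.~Marquis.
Propositional independence: formula-variable independence and forgetting.
\emph{Journal of Artificial Intelligence Research}, 18:391--443, 2003.

\bibitem[LO78]{LO78}
C.~L. Lucchesi and S.~L. Osborn.
Candidate keys for relations.
\emph{Journal of Computer and System Sciences}, 17(2):270--279, 1978.

\bibitem[Mai80]{Mai80}
D.~Maier.
Minimum covers in the relational database model.
\emph{Journal of the ACM}, 27(4):664--674, 1980.

\end{thebibliography}

\end{document}
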